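# A short proof of consistency for Gaussian Bayesian network comparisons under a given ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the proposition of Zhang et al. (2021) that a penalized conditional posterior probability identifies whether two Gaussian Bayesian networks are identical or differential. The ordering and the candidate graphs are given, the graphs are sparse, the sample sizes are comparable, and the number of nodes is $o(\log n)$. Three conditions used in the original argument are made explicit. The graphs of the true hypothesis contain the true edges; for identical networks, pooling saves an edge; and for differential networks, the difference does not vanish too fast. None can be deleted. The proof compares both fits with one least squares fit, using Pythagoras' theorem and Markov's inequality. It covers maximum likelihood estimates and posterior draws of the coefficients.

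**Keywords:** Bayesian information criterion; Consistency; Differential Gaussian Bayesian network; Least squares; Ordering

## 1. Introduction

### 1.1. A network comparison problem

Zhang et al. (2021) asked whether DNA methylation sites interact in the same way in subjects exposed and not exposed to smoke in utero. They modeled each group by a Gaussian Bayesian network, with an indicator $\eta$ equal to 1 for identical networks and 0 for differential ones. Their sampler updates $\eta$ through a probability $p_\lambda$, built from a likelihood ratio and a penalty on edges. Their theoretical result is that, for any given ordering, $p_\lambda$ converges to the true $\eta$ under conditions on sparsity and growth. That result is the subject of this article.

### 1.2. Literature review

The original proof compares the pooled and separate fits directly. For identical networks, it states that their log likelihood ratio tends to zero. This step needs replacing, since already with one edge twice that ratio is exactly $\chi^2_1$ (Section 3). For differential networks, it relies on limits of residual variances, including that of the misspecified pooled fit, which are asserted without derivation. We know of no other proof of the proposition. A related result for dependent undirected networks appears in Zhang et al. (2023).

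The penalty is that of Schwarz (1978). In fixed dimension, consistency of such criteria is commonly derived from the asymptotic theory of maximum likelihood (Haughton, 1988; Ormerod et al., 2017). Closest to our argument are the projection methods for linear regression of Nishii (1984) and Shao (1997), and of Wang et al. (2009) in growing dimension. The comparison of pooled and separate regressions by sums of squares is classical (Chow, 1960), as is the chi-squared law of the deviance at a posterior draw (Dempster, 1997). Posterior consistency for directed graphs has been proved, under other priors and in much higher dimension, by Cao et al. (2019) and Lee and Cao (2020).

Our tools are thus standard. The simplification comes from measuring everything from the least squares fit on the union of the candidate graphs. The truth and the fit of the true hypothesis both lie within squared distance $O_P(p)$ of this point, where $p$ is the number of nodes. That one estimate serves both cases, and the fit of the false hypothesis never has to be analyzed.

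Section 2 gives the model and the Proposition. Section 3 explains its conditions through examples, and Section 4 summarizes. The whole proof is in Appendix I. Appendix II adds a corollary for graphs drawn from the posterior.

## 2. Methodology

### 2.1. The model

Let $X$ ($n_x\times p$) and $Y$ ($n_y\times p$) be independent, with i.i.d. rows from $N(0,\Sigma_x)$ and $N(0,\Sigma_y)$. Both covariance matrices are positive definite and may change with $n=n_x+n_y$. Fix any ordering and label the nodes accordingly. Regressing each column on its predecessors gives

$$X_j=X\beta^{*}_{xj}+\epsilon_{xj},\qquad Y_j=Y\beta^{*}_{yj}+\epsilon_{yj}. \tag{1}$$

All coefficient vectors for node $j$ are supported on $\{1,\dots,j-1\}$. The noise $\epsilon_{xj}\sim N(0,\sigma_{xj}^2I)$ is independent of $X_1,\dots,X_{j-1}$, and likewise for $Y$. The true indicator is $\eta=1$ if $\beta^*_{xj}=\beta^*_{yj}$ for all $j$, and $\eta=0$ otherwise.

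Forcing the populations to share coefficients raises their residual variances. The smallest total relative increase is

$$\Delta=\min_{\beta_1,\dots,\beta_p}\ \sum_{j=1}^p\sum_{z\in\{x,y\}}\frac{(\beta_j-\beta^*_{zj})^T\Sigma_z(\beta_j-\beta^*_{zj})}{\sigma_{zj}^2},$$

which is positive exactly when $\eta=0$.

The likelihood is evaluated at working variances $s_{zj}^2$. These may be the true variances, or any data-dependent values such that, for a constant $K$, all ratios $s_{zj}^2/\sigma_{zj}^2$ lie in $[1/K,K]$ with probability tending to one. For $\theta=(\beta_{xj},\beta_{yj})_{j\le p}$, with true value $\theta^*$, put

$$Q(\theta)=\sum_j\left(\frac{|X_j-X\beta_{xj}|^2}{s_{xj}^2}+\frac{|Y_j-Y\beta_{yj}|^2}{s_{yj}^2}\right),\qquad
\|\theta\|^2=\sum_j\left(\frac{|X\beta_{xj}|^2}{s_{xj}^2}+\frac{|Y\beta_{yj}|^2}{s_{yj}^2}\right).$$

Here $|\cdot|$ denotes the Euclidean length of a vector or the size of a set. The likelihood is proportional to $e^{-Q(\theta)/2}$.

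### 2.2. Prior distributions and fitted networks

The probability $p_\lambda$ is conditional on three edge sets compatible with the ordering: $E$ for the identical network, and $E_x,E_y$ for the differential networks. They are taken as given (nonrandom) unless stated otherwise. They define two linear spaces:

- $\Theta_1$, in which the populations share coefficients supported on $E$;
- $\Theta_0$, in which they have separate coefficients supported on $E_x$ and $E_y$.

For $h=0,1$, the fit $\theta_h\in\Theta_h$ is either the minimizer of $Q$ or a posterior draw given the graphs and working variances. Zhang et al. (2021, Appendix I) use both readings.

For posterior draws, the free coefficients have independent centered normal priors, with variance $V_c$ in $\Theta_1$ and $V_x$ or $V_y$ in $\Theta_0$. The posterior density is proportional to $e^{-(Q+J)/2}$, where $J(\theta)$ sums the squared free coefficients, each divided by its prior variance. The priors are taken to be non-informative, in the sense that $J(\theta^*)=O(p)$ under the true hypothesis. For sparse networks with bounded coefficients, any fixed prior variances qualify.

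### 2.3. Conditional posterior probability of $\eta$

Let $a$ and $b$ be the likelihoods at $\theta_1$ and $\theta_0$. Zhang et al. define

$$p_\lambda=\big[1+\exp\{\log b-\log a+\lambda(n)\}\big]^{-1},\qquad 2\lambda(n)=|E|\log n-|E_x|\log n_x-|E_y|\log n_y.$$

Equivalently,

$$p_\lambda=\frac1{1+e^{T/2}},\qquad T=Q(\theta_1)-Q(\theta_0)+2\lambda(n). \tag{2}$$

Besides its three numbered assumptions, their argument uses the following conditions.

- **(a)** $\theta^*\in\Theta_\eta$: the graphs of the true hypothesis contain the true edges.
- **(b)** If $\eta=1$, then $|E|<|E_x|+|E_y|$.
- **(c)** If $\eta=0$, then $n\Delta/(p\log n)\to\infty$.

Condition (a) enters when they treat the fitted coefficients and residual variances as consistent. Condition (b) is stated in both of their appendices. Condition (c) is weaker than the fixed positive gap in residual variance used in their Appendix II, which keeps $\Delta$ bounded away from zero.

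**Proposition.** *In the setting above, with (a)–(c), suppose that*

1. *$|E|$, $|E_x|$ and $|E_y|$ are $O(p)$;*
2. *$n_x,n_y\to\infty$, with $n_x/n_y$ bounded away from $0$ and $\infty$;*
3. *$(\log n_x)/p\to\infty$ and $(\log n_y)/p\to\infty$.*

*Then, in probability, $p_\lambda\to1$ if $\eta=1$, and $p_\lambda\to0$ if $\eta=0$.*

The proof is in Appendix I. The number of nodes may be bounded or may diverge. The graphs need not be nested, and no bounds on the eigenvalues of $\Sigma_x$ or $\Sigma_y$ are required.

## 3. Examples

These examples show why the conventions of Section 2 belong to the statement. They are not used in the proof. All have $n_x=n_y$, true working variances and least squares fits.

### 3.1. Conditions (a)–(c) and the ordering

Take two nodes with unit noise variances, and let $G=\{1\to2\}$. Isolated nodes can be appended to make $p$ diverge without changing $T$.

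- *Only (a) fails.* Let both slopes be 1, with $E=\emptyset$ and $E_x=E_y=G$. By the law of large numbers $T/n\to1$, so $p_\lambda\to0$ although $\eta=1$.
- *Only (b) fails.* Let both slopes be 0 and all graphs be empty. Then $p_\lambda=1/2$.
- *Only (c) fails.* Let all graphs equal $G$, with slopes $1$ and $1+\delta$. Given $X_1,Y_1$, the difference $Q(\theta_1)-Q(\theta_0)$ is $\chi_1^2$ with noncentrality $\delta^2/(|X_1|^{-2}+|Y_1|^{-2})$. For $\delta=1/n$ we get $T=-\log n+O_P(1)$, so $p_\lambda\to1$ although $\eta=0$.

Taking $\delta=0$ in the last example gives the central $\chi^2_1$ law mentioned in Section 1.2.

The indicator $\eta$ must also refer to the given ordering. Let both slopes be 1, and change the noise variance of $Y_2$ to 2. Then $\eta=1$. Under the reverse ordering the slopes are $1/2$ and $1/3$, so $\eta=0$.

### 3.2. Graphs chosen arbitrarily from the data

The Proposition does not extend to all data-dependent graphs. Let $\Sigma_x=\Sigma_y=I$, $p\to\infty$ and $\log n\sim p\sqrt{\log p}$. Given $X_j$, the variables $X_i^TX_j/|X_j|$, $i<j$, are independent standard normals. Let $g_j$ be the largest in absolute value, attained at $i(j)$. Put

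$$E=E_x=\{i(j)\to j:2\le j\le p\},\qquad E_y=\{1\to2\}.$$

Assumptions 1–3 and (a)–(c) hold, with $\eta=1$.

Each $h_j=Y_{i(j)}^TY_j/|Y_j|$ is standard normal, and all squared column lengths are $(1+o_P(1))n/2$ uniformly. Up to factors $1+o_P(1)$, the separate fit reduces $Q$ at node $j$ by at least $g_j^2$. The pooled fit reduces it by at most $(|g_j|+|h_j|)^2/2\le\frac34g_j^2+\frac32h_j^2$.

For large $p$ we have $P(g_j^2<\log p)\le(1-p^{-2/3})^{j-1}$. So, with probability tending to one, $g_j^2\ge\log p$ for all $j>p/2$, and

$$T\ge\tfrac15\sum_jg_j^2-2\sum_jh_j^2-\log n\ge\tfrac1{10}\,p\log p-O_P(p)-\log n\to\infty.$$

Thus $p_\lambda\to0$ although the networks are identical.

## 4. Summary and Discussion

Under the conditions of the Proposition, consistency is a comparison of magnitudes. Noise contributes $O_P(p)$ to $T$. For identical networks the penalty is at least of order $\log n$, and it dominates. For differential networks the cost of pooling is at least of order $n\Delta$, and it dominates both noise and penalty. The proof needs no likelihood expansion, no limiting distribution, and no convergence of the misspecified fit.

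The Proposition concerns $p_\lambda$ under a given ordering, as does the original. It makes no claim about the mixing of the sampler, or about how closely $p_\lambda$ approximates the exact posterior. Although arbitrary data-dependent graphs are excluded, graphs drawn from the posterior are allowed under the additional regularity conditions of Appendix II.

## Appendix I. Proof of the Proposition in Section 2.3

*Proof.* Let $U=E\cup E_x\cup E_y$. Let $\hat\theta$ be the least squares fit of each node on its parents in $U$, computed separately in each sample. The residuals are orthogonal to those parents, so

$$Q(\theta)=Q(\hat\theta)+\|\theta-\hat\theta\|^2\qquad\text{for every }\theta\text{ supported on }U. \tag{3}$$

This applies to $\theta_0$, to $\theta_1$ and, by (a), to $\theta^*$. In particular,

$$T=\|\theta_1-\hat\theta\|^2-\|\theta_0-\hat\theta\|^2+2\lambda(n).$$

We claim that

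$$\|\theta^*-\hat\theta\|^2=O_P(p)\qquad\text{and}\qquad\|\theta_\eta-\hat\theta\|^2=O_P(p). \tag{4}$$

The vector $X(\hat\beta_{xj}-\beta^*_{xj})$ is the projection of $\epsilon_{xj}$ on the span of the parent columns, which are independent of $\epsilon_{xj}$. Its expected squared length is therefore $\sigma_{xj}^2$ times the number of parents, and likewise for $Y$. So, with probability tending to one, $\|\theta^*-\hat\theta\|^2$ is at most $K$ times a nonnegative variable of mean $2|U|=O(p)$. Markov's inequality gives the first bound.

By (3), the second bound follows once $Q(\theta_\eta)\le Q(\theta^*)+O_P(p)$. For a minimizer this is immediate from (a). A posterior draw is Gaussian with density proportional to $e^{-F/2}$, where $F=Q+J$. Hence $F(\theta_\eta)-\min_{\Theta_\eta}F$ is chi-squared with $\dim\Theta_\eta=O(p)$ degrees of freedom, and

$$Q(\theta_\eta)\le F(\theta_\eta)\le F(\theta^*)+O_P(p)=Q(\theta^*)+O_P(p).$$

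This proves (4).

**1. Identical networks, $\eta=1$.** By assumptions 1 and 2,

$$2\lambda(n)=(|E|-|E_x|-|E_y|)\log n+O(p).$$

Then (4), (b) and assumption 3 give

$$T\le\|\theta_1-\hat\theta\|^2+2\lambda(n)\le O_P(p)-\log n\to-\infty.$$

By (2), $p_\lambda\to1$.

**2. Differential networks, $\eta=0$.** The matrix $W=X\Sigma_x^{-1/2}$ has independent standard normal entries. The squared entries of $W^TW/n_x-I$ thus have total expectation $p(p+1)/n_x\to0$. By Markov's inequality, with probability tending to one,

$$\tfrac12n_x\,u^T\Sigma_xu\le|Xu|^2\le\tfrac32n_x\,u^T\Sigma_xu\qquad\text{for all }u, \tag{5}$$

and likewise for $Y$. Since $\theta_1$ gives both populations the same coefficients, the definition of $\Delta$ yields

$$\|\theta_1-\theta^*\|^2\ge\frac{\min(n_x,n_y)\,\Delta}{2K}.$$

Also $\|\theta_1-\hat\theta\|^2\ge\frac12\|\theta_1-\theta^*\|^2-\|\theta^*-\hat\theta\|^2$, and $2\lambda(n)\ge-(|E_x|+|E_y|)\log n$. With (4) and (c), these give

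$$T\ge\frac{\min(n_x,n_y)\,\Delta}{4K}-O_P(p)-O(p\log n)\to\infty.$$

By (2), $p_\lambda\to0$. $\square$

## Appendix II. Graphs drawn from the posterior

Give each edge an independent Bernoulli$(1/2)$ prior, as Zhang et al. do, and fix $V_c,V_x,V_y$. Given the ordering and working variances, draw $E$ from its posterior under the identical model, and $E_x,E_y$ from theirs under the differential model. Then fit the coefficients as in Section 2.2.

**Corollary.** *Keep the model of Section 2.1, assumptions 2 and 3, and (c). Suppose that*

- *the true graphs have $O(p)$ edges, and at least one edge if $\eta=1$;*
- *the eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[1/K,K]$;*
- *every nonzero true coefficient has absolute value at least $1/K$.*

*Then $p_\lambda\to\eta$ in probability for these random graphs.*

*Proof.* The posterior factors over regressions. Consider the regression at node $j$ in $X$, in $Y$, or, if $\eta=1$, in the stacked sample. After rows are divided by the working standard deviations, its response is $D\beta^*+e$, where $D$ holds all the predecessors.

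The eigenvalue bounds give $\sigma_{zj}^2\in[1/K,K]$ and $|\beta^*|\le K$, so $J(\theta^*)=O(p)$. By (5), with probability tending to one, the eigenvalues of every $D^TD/n$ lie between two positive constants. Below, $c$ and $C$ are positive constants that may change from line to line.

Let $R$ be the largest squared length, over these regressions, of the projection of $e$ on the column space of $D$. For a stacked regression this squared length is at most the sum of the two separate ones. So $R$ is at most $2K$ times the maximum of $2p$ chi-squared variables, each with fewer than $p$ degrees of freedom. By Chebyshev's inequality, that maximum exceeds $(1+t)p$ with probability at most $4/t^2$. Hence $R=O_P(p)$.

Put $q(u)=|e-Du|^2-|e|^2$. Since $2|e^TDu|\le\frac12|Du|^2+2R$,

$$cn|u|^2-2R\le q(u)\le Cn|u|^2+2R.$$

A parent set $S$ has posterior probability proportional to

$$m(S)=\int_{\mathbb R^S}e^{-q(\beta-\beta^*)/2}\,\phi_S(\beta)\,d\beta,$$

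where $\phi_S$ is the normal prior density. Let $S^*$ be the true parent set. Bounding $\phi_S$ by its maximum and evaluating the Gaussian integral gives

$$m(S)\le e^{R+Cp}\,n^{-|S|/2}\,e^{-cn|S^*\setminus S|}.$$

Integrating only over the cube of side $n^{-1/2}$ centered at $\beta^*$ gives

$$m(S^*)\ge e^{-R-Cp}\,n^{-|S^*|/2}.$$

For large $n$, every $S\ne S^*$ therefore satisfies $m(S)/m(S^*)\le e^{2R+Cp}n^{-1/2}$. There are at most $3p2^p$ pairs of a regression and a set, so the sum of these ratios tends to zero in probability by assumption 3. Hence, with probability tending to one, all these regressions receive their true parent sets.

If $\eta=1$, all three graphs then equal the nonempty true graph, and the Proposition applies.

If $\eta=0$, then $E_x$ and $E_y$ equal the true graphs, while $E$ may be anything. Apply Appendix I with $U$ the complete graph for the ordering. The bounds (4) become $O_P(p^2)$, and nothing else in case 2 changes. Since $p^2=o(p\log n)$, we still have $T\to\infty$. $\square$

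## References

Cao, X., Khare, K., Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *Annals of Statistics* 47, 319–348.

Chow, G. C. (1960). Tests of equality between sets of coefficients in two linear regressions. *Econometrica* 28, 591–605.

Dempster, A. P. (1997). The direct use of likelihood for significance testing. *Statistics and Computing* 7, 247–252.

Haughton, D. M. A. (1988). On the choice of a model to fit data from an exponential family. *Annals of Statistics* 16, 342–355.

Lee, K., Cao, X. (2020). Bayesian joint inference for multiple directed acyclic graphs. arXiv:2008.06190.

Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. *Annals of Statistics* 12, 758–765.

Ormerod, J. T., Stewart, M., Yu, W., Romanes, S. E. (2017). Bayesian hypothesis tests with diffuse priors: Can we have our cake and eat it too? arXiv:1710.09146.

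Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics* 6, 461–464.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statistica Sinica* 7, 221–264.

Wang, H., Li, B., Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. *Journal of the Royal Statistical Society B* 71, 671–683.

Zhang, H., Huang, X., Arshad, H. (2023). Comparing dependent undirected Gaussian networks. *Bayesian Analysis* 18(4). doi:10.1214/22-BA1337.

Zhang, H., Huang, X., Han, S., Rezwan, F. I., Karmaus, W., Arshad, H., Holloway, J. W. (2021). Gaussian Bayesian network comparisons with graph ordering unknown. *Computational Statistics and Data Analysis* 157, 107156.
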